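\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{\Large\bf Complexity Bounds for Smooth Multiobjective Optimization\\
from a Quadratic on a Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of Sampaio's oracle lower bounds for the
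Pareto stationarity gap $\cG$. (i)~The main theorem says that, for $L$-smooth
$\mu$-strongly convex objectives and an initial point at distance $R$ from the
Pareto set, any span method can be held to
$\cG(x^{(T)})\ge 2\mu R/(\rho^T+\rho^{-T})$, where
$\rho=(\sqrt L+\sqrt\mu)/(\sqrt L-\sqrt\mu)$. We obtain this exact constant from
a quadratic on a cycle, by taking the inner product of the gradient with a rotated
copy of the minimizer. No polynomials are involved. (ii)~The convex bounds for
adaptive methods follow from the same quadratic and from its analogue on a path.
(iii)~The nonconvex bound follows from a chain built from a single Huber function.
\end{abstract}

\section{Introduction}

In multiobjective optimization (MOO) one seeks a good compromise between several
functions $f_1,\dots,f_m$. A first-order method usually aims at a point where some
convex combination of the gradients is small. The least norm of such a combination
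is the \emph{Pareto stationarity gap} $\cG(x)$.

Sampaio \cite{Sampaio} studied how many oracle calls are needed to make this gap
small. The leading result of that paper \cite[Theorem~4.5]{Sampaio}, which we call
the main theorem, concerns $L$-smooth $\mu$-strongly convex objectives. For every
span method there is an instance, with initial point at distance $R$ from the
Pareto set, on which
\begin{equation}\label{eq:intro}
\cG(x^{(T)})\;\ge\;\mu R\,\frac{2}{\rho^T+\rho^{-T}},
\qquad \rho:=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\quad \kappa:=\frac L\mu .
\end{equation}
The argument there lifts a scalar quadratic to $m$ objectives, represents the
iterates by polynomials in the Hessian, and invokes Chebyshev's extremal theorem.
We keep the lifting and replace the rest by one inner product.

\paragraph{Why a cycle gives the exact constant}
Place the coordinates on a cycle of length $2T$, let the Hessian couple only
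neighbors, and put the linear term at vertex $T$. Each oracle call spreads
information along one more edge, so coordinate $0$ is still untouched after $T$
calls. The minimizer has entries proportional to $\rho^j+\rho^{-j}$, and the
fraction in \eqref{eq:intro} is its entry at $0$ divided by its entry at $T$. The
half-turn of the cycle exchanges these two vertices, which converts this ratio
into a bound on the gradient norm.

\paragraph{Contributions}
\begin{itemize}[leftmargin=1.5em,itemsep=0.3em]
\item \textbf{The main theorem without polynomials.} We prove \eqref{eq:intro}
for every $m\ge2$ and every dimension $d\ge(T+1)+(m-1)$. One explicit instance
serves for all span methods and all iterates up to time $T$. The proof consists of
Lemmas~\ref{lem:pareto}, \ref{lem:lift} and~\ref{lem:cycle}, which are combined in
Theorem~\ref{thm:main}.
\item \textbf{The convex and nonconvex bounds.} We also prove the other four
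lower-bound theorems of \cite{Sampaio}, with no loss in the stated constants. Two
of them rest there on theorems of Carmon, Duchi, Hinder and Sidford
\cite{CDHS1,CDHS2}. Here no lower bound is imported.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:related} compares our proof with earlier ones, and
Section~\ref{sec:prelim} gives the definitions. The lower bounds are proved in
Section~\ref{sec:lower} and set against upper bounds in Section~\ref{sec:upper}.
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:det}, which the main
theorem does not use, passes from span methods to all deterministic methods.

\section{Related Work}\label{sec:related}

\paragraph{Oracle complexity and hard quadratics}
The scalar form of \eqref{eq:intro} is classical. It belongs to the complexity
theory of Nemirovski and Yudin \cite{NY83,Nem92} and to the literature on the
sharpness of the conjugate gradient bound \cite{Meinardus,Greenbaum,Li}. That route
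passes from iterates to polynomials, solves the Chebyshev problem, and then finds
weights on the alternation points for which the least-squares value equals the
minimax value. Nesterov's tridiagonal quadratic \cite[\S2.1.4]{Nesterov04} avoids
polynomials, but it lives in infinite dimension and its analysis gives the factor
$\rho^{-T}$, which is smaller than the one in \eqref{eq:intro}. Drori and Taylor
\cite{DroriTaylor}, Drori \cite{Drori26}, and Vernimmen et al.\ \cite{VGGT} obtain
exact minimax values for several criteria over all smooth strongly convex
functions, by longer constructions that go beyond quadratics.

\paragraph{Stationary points}
Carmon et al.\ \cite{CDHS1,CDHS2} formalized Nesterov's mechanism under the name
\emph{zero-chain} and proved the scalar gradient-norm bounds under a bound on the
initial value gap. In the convex case they solve a least-squares problem for a
tridiagonal matrix on a coordinate hyperplane. Liesen and Tich\'y
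\cite{LiesenTichy} study the same kind of problem for the next-to-last step of the
minimal residual method. The nonconvex chain of \cite{CDHS1} is a sum of products
of a smooth gate and a Gaussian integral. Recent variants use piecewise quadratic
factors \cite{YudinGasnikov} or a smoothed minimum with a threshold function
\cite{PanZhengLi}.

\paragraph{Multiobjective optimization}
The stationarity notion used here underlies the descent methods of Fliege and
Svaiter \cite{FliegeSvaiter} and D\'esid\'eri \cite{Desideri}. The multiobjective
lower bounds and the lifting are due to Sampaio \cite{Sampaio}. In the proof of
\cite[Lemma~4.2(a)]{Sampaio}, the method's polynomial is fixed first and the
initial error is then aligned with an eigenvector. This covers methods with preset
coefficients. For an adaptive method the polynomial depends on the instance, and an
exact line search removes such an error in one step. That route therefore also
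needs the weights mentioned above.

\paragraph{Our position}
The zero-chain mechanism, the lifting and the resisting oracle are borrowed, and
bounding a least-squares residual by a test vector is standard. Our quadratic is
itself a classical example in another basis, since its eigenvalues are the
Chebyshev alternation points. What we contribute is the verification. On the cycle,
the test vector is a rotated copy of the minimizer, so no norm, eigenvalue or
weight has to be computed. We have not seen this argument, or the chain of
Lemma~\ref{lem:huber}, elsewhere.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and problem formulation}
Norms are Euclidean and $e_j$ denotes a coordinate vector. A function is
\emph{$L$-smooth} if its gradient is $L$-Lipschitz. An instance consists of
$m\ge2$ continuously differentiable functions $f_1,\dots,f_m:\R^d\to\R$. For
$\lambda$ in the unit simplex of $\R^m$ we put $f_\lambda:=\sum_i\lambda_if_i$, and
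\[
\cG(x):=\min_\lambda\|\nabla f_\lambda(x)\| .
\]
The integer $T\ge1$ counts oracle calls. We place the origin at the initial point,
so $x^{(0)}=0$. For $L>\mu>0$, the numbers $\kappa$ and $\rho$ are as in
\eqref{eq:intro}, and
\begin{equation}\label{eq:rho}
\rho+\rho^{-1}=\frac{2(L+\mu)}{L-\mu}.
\end{equation}

\subsection{Pareto optimality and first-order conditions}
A point $x$ is \emph{weakly Pareto optimal} if no point is strictly better in every
objective. It is \emph{Pareto optimal} if no point is at least as good in every
objective and strictly better in one. All our convex instances are strongly convex,
and then a standard fact lets us speak of a single Pareto set $\cP$.

\begin{lemma}[The Pareto set]\label{lem:pareto}
For strongly convex objectives, both notions of optimality are equivalent to
$\cG(x)=0$.
\end{lemma}

\begin{proof}
If $\cG(x)=0$, then $x$ is the unique minimizer of some $f_\lambda$, so it is
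Pareto optimal. Otherwise the least-norm point $v$ of $\conv\{\nabla f_i(x)\}$
satisfies $\ip{\nabla f_i(x)}{v}\ge\|v\|^2>0$ for all $i$. A short step along $-v$
then lowers every objective, so $x$ is not even weakly Pareto optimal.
\end{proof}

\subsection{Oracle model and algorithm classes}
An oracle call at $x$ returns $f_i(x)$ and $\nabla f_i(x)$ for all $i$. We use the
classes of \cite{Sampaio}.

\begin{definition}[First-order methods]
A \emph{span method} has
$x^{(t)}\in\operatorname{span}\{\nabla f_i(x^{(s)}): 1\le i\le m,\ s<t\}$, with
coefficients chosen in any way. It is \emph{oblivious} if they are fixed
beforehand. An \emph{oblivious one-step method} has
$x^{(t+1)}=x^{(t)}-\alpha_t\nabla f_\lambda(x^{(t)})$, with $\lambda$ and
$\alpha_t\in[0,1/L]$ fixed beforehand. In a \emph{deterministic method},
$x^{(t+1)}$ is an arbitrary function of the replies at $x^{(0)},\dots,x^{(t)}$.
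\end{definition}

\section{Oracle Complexity Lower Bounds}\label{sec:lower}

\subsection{The lifting}

We first name the zero-chain property that our scalar functions will have.

\begin{definition}[Hard function]\label{def:hard}
A differentiable function $g$ on a Euclidean space $V$ is
\emph{$(T,\varepsilon)$-hard} if there are subspaces
$\{0\}=E_0\subseteq E_1\subseteq\dots\subseteq E_T$ of $V$ such that
\[
\nabla g(E_t)\subseteq E_{t+1}\quad(0\le t<T),
\qquad
\|\nabla g(u)\|\ge\varepsilon\quad(u\in E_T).
\]
\end{definition}

Let $g:V\to\R$ be $L$-smooth and let $d\ge\dim V+m-1$. Regard $V$ as a subspace of
$\R^d$, put $W:=V^\perp$, and write $x=x_V+x_W$. Take affinely independent points
$a_1=0,a_2,\dots,a_m$ in $W$, with convex hull $K$. Following
\cite[Theorem~4.1]{Sampaio}, the \emph{lift} of $g$ is the instance
\begin{equation}\label{eq:lift}
f_i(x):=g(x_V)+\frac L2\|x_W-a_i\|^2,\qquad i=1,\dots,m.
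\end{equation}
These objectives are distinct. The two terms act on orthogonal subspaces, so each
$f_i$ is $L$-smooth, and it is $\mu$-strongly convex if $g$ is. Also
$f_1(0)-\inf f_1=g(0)-\inf g$.

\begin{lemma}[Lifting]\label{lem:lift}
The lift of $g$ satisfies $\cG(x)\ge\|\nabla g(x_V)\|$. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $g$ is strongly convex with minimizer $z$, then $\cP$ is the
$(m-1)$-dimensional simplex $z+K$, and $\dist(0,\cP)=\|z\|$.
\item If $g$ is $(T,\varepsilon)$-hard, then every span method has
$\cG(x^{(t)})\ge\varepsilon$ for $0\le t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\nabla f_\lambda(x)=\nabla g(x_V)+L(x_W-\sum_i\lambda_ia_i)$ is an
orthogonal sum,
\[
\cG(x)^2=\|\nabla g(x_V)\|^2+L^2\dist(x_W,K)^2 .
\]
This gives the inequality. With Lemma~\ref{lem:pareto} it gives (i), because
$0\in K$ and $z\perp K$. For (ii), every $\nabla f_i(x)$ has $V$-component
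$\nabla g(x_V)$, so $x_V^{(t)}\in E_t\subseteq E_T$ by induction on $t$.
\end{proof}

\subsection{Scalar hard instances}

\subsubsection{The quadratic on a cycle}

\begin{lemma}[Cycle]\label{lem:cycle}
Let $L>\mu>0$ and $R>0$. In dimension $T+1$ there is an $L$-smooth $\mu$-strongly
convex quadratic $g$, with minimum value $0$ attained at a point of norm $R$, that
is $(T,\varepsilon)$-hard for
\[
\varepsilon=\frac{2g(0)}{R}\cdot\frac{2}{\rho^T+\rho^{-T}}
\;\ge\;\mu R\,\frac{2}{\rho^T+\rho^{-T}} .
\]
\end{lemma}

\begin{proof}
\textbf{The instance.} Index the coordinates of $\R^{2T}$ by the integers modulo
$2T$, and define
\[
(Hu)_j:=\frac{L+\mu}{2}\,u_j-\frac{L-\mu}{4}\,(u_{j-1}+u_{j+1}),
\qquad
z_j:=s\,(\rho^j+\rho^{-j})\quad(|j|\le T),
\]
with $s>0$ chosen so that $\|z\|=R$. The indices $\pm T$ name the same coordinate
and receive the same value. The matrix $H$ is symmetric, and
$\mu I\preceq H\preceq LI$ because cyclic shifts have norm one. For $|j|<T$ we have
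$z_{j-1}+z_{j+1}=(\rho+\rho^{-1})z_j$, so $(Hz)_j=0$ by \eqref{eq:rho}. Hence
$Hz=c\,e_T$ for some number $c$. Put $g(u):=\frac12\ip{u-z}{H(u-z)}$. Then
\begin{equation}\label{eq:energy}
c\,z_T=\ip{z}{Hz}=2g(0)\ge\mu R^2 .
\end{equation}

\noindent\textbf{The subspaces.} Let $E_t:=\{u: u_j=0\text{ for }|j|\le T-t\}$, so
that $E_0=\{0\}$ and $E_T=\{u:u_0=0\}$. Since $\nabla g(u)=Hu-c\,e_T$ and $H$
couples only neighbors, $\nabla g(E_t)\subseteq E_{t+1}$ for $t<T$.

\smallskip
\noindent\textbf{The half-turn.} Let $z'_j:=z_{j+T}$. Then $\|z'\|=R$, and
$Hz'=c\,e_0$ because $H$ commutes with cyclic shifts. For $u\in E_T$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
R\,\|\nabla g(u)\|\;\ge\;\ip{z'}{H(z-u)}\;=\;\ip{c\,e_0}{z-u}\;=\;c\,z_0 .
\end{equation}
By \eqref{eq:energy}, $c\,z_0=2g(0)\,z_0/z_T\ge\mu R^2\,z_0/z_T$. As
$z_0/z_T=2/(\rho^T+\rho^{-T})$, this is the claimed bound.

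To lower the dimension to $T+1$, restrict $g$ and the $E_t$ to the subspace
$V:=\{u:u_j=u_{-j}\text{ for all }j\}$. It contains $z$ and is invariant under $H$,
so the restriction has the same minimizer and the same gradients.
\end{proof}

\subsubsection{Two instances for the convex and nonconvex bounds}

The main theorem does not need the next two lemmas. The first repeats
\eqref{eq:key} on a path, with a reflection in place of the half-turn.

\begin{lemma}[Path]\label{lem:path}
Let $L,R>0$. On $\R^{T+1}$ there is an $L$-smooth quadratic, with positive definite
Hessian and minimizer of norm $R$, that is
$\bigl(T,\frac{LR}{2(T+1)^2}\bigr)$-hard.
\end{lemma}

\begin{proof}
Index the coordinates by $0,\dots,T$ and take Nesterov's matrix
$(Hu)_j:=\frac L4(2u_j-u_{j-1}-u_{j+1})$, where $u_{-1}=u_{T+1}=0$. From
$\ip{u}{Hu}=\frac L4\sum_{j=0}^{T+1}(u_j-u_{j-1})^2$ we get $0\prec H\preceq LI$.
Let $z_j:=s(j+1)$, where $s>0$ satisfies
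\[
R^2=\|z\|^2=s^2(T+1)(T+2)(2T+3)/6 .
\]
Then $Hz=c\,e_T$ with $c=Ls(T+2)/4$, and the reflected vector $z'_j:=z_{T-j}$
satisfies $Hz'=c\,e_0$. Define $g$ and $E_t$ as in the proof of
Lemma~\ref{lem:cycle}. Again $\nabla g(E_t)\subseteq E_{t+1}$, and for $u\in E_T$
the computation \eqref{eq:key} gives
\[
\|\nabla g(u)\|\ge\frac{cs}{R}=\frac{3LR}{2(T+1)(2T+3)}\ge\frac{LR}{2(T+1)^2}.
\qedhere
\]
\end{proof}

\begin{lemma}[Huber chain]\label{lem:huber}
Let $L,\Delta>0$. On $\R^{T+1}$ there is an $L$-smooth function $g$ with
$g(0)-\inf g\le\Delta$ that is $\bigl(T,\sqrt{L\Delta/(40(T+1))}\bigr)$-hard.
\end{lemma}

\begin{proof}
Let $h$ be a primitive of $h'(r)=\min\{1,\max\{0,r\}\}$. For $u=(u_0,\dots,u_T)$,
with the convention $u_{T+1}:=1$, put
\[
\varphi(u):=\sum_{j=0}^{T}\Bigl(\tfrac12u_j^2-h(u_j+u_{j+1})\Bigr),
\quad\text{so that}\quad
\partial_j\varphi(u)=u_j-h'(u_j+u_{j+1})-h'(u_{j-1}+u_j),
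\]
where the last term is absent for $j=0$. Since $h'(0)=0$, the subspaces
$E_t:=\{u:u_j=0\text{ for }j\le T-t\}$ satisfy
$\nabla\varphi(E_t)\subseteq E_{t+1}$ for $t<T$.

Let $u\in E_T$. As $u_0=0$, there is a largest index $j\le T$ with
$u_j\le\frac12$. Then $u_{j+1}>\frac12$, and
\[
\partial_j\varphi(u)\le u_j-\min\{1,u_j+u_{j+1}\}
=\max\{u_j-1,\,-u_{j+1}\}\le-\tfrac12 .
\]
Thus $\varphi$ is $(T,\frac12)$-hard.

The affine map $u\mapsto(u_j+u_{j+1})_{j=0}^T$ is $2$-Lipschitz and $h'$ is
$1$-Lipschitz, so $\nabla\varphi$ is Lipschitz with constant $1+2^2=5$. Since $h$
is $1$-Lipschitz,
\[
\varphi(u)-\varphi(0)\ge\sum_{j=0}^T\bigl(\tfrac12u_j^2-2|u_j|\bigr)\ge-2(T+1).
\]
Finally let $g(u):=\frac{Ls^2}{5}\varphi(u/s)$ with
$s:=\sqrt{5\Delta/(2L(T+1))}$. This function is $L$-smooth, has initial gap at most
$\Delta$, and is $(T,Ls/10)$-hard, which is the claim.
\end{proof}

\subsection{Strongly convex MOO: the main theorem}

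\begin{theorem}[Strongly convex lower bound; {\cite[Theorem~4.5]{Sampaio}}]
\label{thm:main}
Let $L\ge\mu>0$, $R>0$, $T\ge1$, $m\ge2$ and $d\ge(T+1)+(m-1)$. There are $m$
distinct $L$-smooth $\mu$-strongly convex quadratics on $\R^d$, whose Pareto set is
an $(m-1)$-dimensional simplex at distance $R$ from $x^{(0)}$, on which every span
method satisfies
\[
\min_{0\le t\le T}\cG(x^{(t)})\;\ge\;\mu R\,\frac{2}{\rho^T+\rho^{-T}}
\;\ge\;\mu R\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{T}.
\]
For $L=\mu$ both bounds are read as $0$. In particular, guaranteeing
$\cG\le\varepsilon$, where $0<\varepsilon<\mu R$, takes at least
$\frac12(\sqrt\kappa-1)\log(\mu R/\varepsilon)$ oracle calls.
\end{theorem}

\begin{proof}
If $L=\mu$, lift $g(u)=\frac\mu2(u-R)^2$ and apply Lemma~\ref{lem:lift}(i). If
$L>\mu$, lift the quadratic of Lemma~\ref{lem:cycle} and apply both parts of
Lemma~\ref{lem:lift}. The second inequality holds because $\rho^{-T}\le\rho^T$. The
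last claim follows from $\mu R\rho^{-T}\le\varepsilon$ and
$\log\rho\le\rho-1=2/(\sqrt\kappa-1)$.
\end{proof}

\subsection{Convex MOO: oblivious and adaptive methods}

Proposition~\ref{prop:det} in the appendix extends Lemma~\ref{lem:lift}(ii) to any
given deterministic method, at the price of $T$ more dimensions. It applies to
Theorem~\ref{thm:main} as well. Part~(b) below is stated in \cite{Sampaio} only for
the last iterate of an oblivious span method.

\begin{theorem}[Convex lower bounds; {\cite[Theorems~4.6, 4.7, 4.10]{Sampaio}}]
\label{thm:convex}
Let $L,R,\Delta>0$, $T\ge1$ and $m\ge2$. In each case below, for every method of
the stated class there are $m$ distinct convex $L$-smooth objectives, whose Pareto
set is an $(m-1)$-dimensional simplex, with the stated properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Oblivious one-step methods: $\dist(x^{(0)},\cP)=R$ and
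$\min_{t\le T}\cG(x^{(t)})\ge\frac{LR}{4(T+1)}$.
\item Span or deterministic methods: $\dist(x^{(0)},\cP)=R$ and
$\min_{t\le T}\cG(x^{(t)})\ge\frac{LR}{2(T+1)^2}$.
\item Span or deterministic methods: $f_1(x^{(0)})-\inf f_1=\Delta$ and
$\min_{t\le T}\cG(x^{(t)})\ge\frac{\sqrt{L\Delta}}{4(T+1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case Lemma~\ref{lem:lift}(i) describes $\cP$.

\smallskip\noindent\textbf{(a)} This is the argument of \cite{Sampaio} with the
curvature fixed in advance. Lift $g(u)=\frac\zeta2(u-R)^2$ on $\R$, with
$\zeta:=L/(2T)$. Step $t$ multiplies $x_V-R$ by
$1-\alpha_t\zeta\ge1-\frac1{2T}$. By Bernoulli's inequality, for $t\le T$,
\[
\cG(x^{(t)})\ge\zeta R\Bigl(1-\frac1{2T}\Bigr)^{T}\ge\frac{\zeta R}{2}
=\frac{LR}{4T}.
\]

\noindent\textbf{(b)} Lift the quadratic of Lemma~\ref{lem:path}, and apply
Lemma~\ref{lem:lift}(ii) or Proposition~\ref{prop:det}.

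\smallskip\noindent\textbf{(c)} Use Lemma~\ref{lem:cycle} with
$\mu:=L/(2T+1)^2$. Then $\rho=1+1/T$, so $\rho^T+\rho^{-T}<e+1<4$. In that
construction $g(0)$ is a positive multiple of $R^2$, so we may choose $R$ to make
$g(0)=\Delta$. By \eqref{eq:energy}, $R\le\sqrt{2\Delta/\mu}$. Hence $g$ is
$(T,\varepsilon)$-hard with
\[
\varepsilon\ge\frac{\Delta}{R}\ge\sqrt{\frac{\mu\Delta}{2}}
=\frac{\sqrt{L\Delta}}{\sqrt2\,(2T+1)}\ge\frac{\sqrt{L\Delta}}{4(T+1)} .
\]
Conclude as in (b).
\end{proof}

\subsection{Nonconvex MOO}

\begin{theorem}[Nonconvex lower bound; {\cite[Theorem~4.12]{Sampaio}}]
\label{thm:nonconvex}
Let $L,\Delta>0$, $T\ge1$ and $m\ge2$. For every span or deterministic method there
are $m$ distinct $L$-smooth objectives with $f_1(x^{(0)})-\inf f_1\le\Delta$ and
\[
\min_{0\le t\le T}\cG(x^{(t)})\ge\sqrt{\frac{L\Delta}{40\,(T+1)}} .
\]
\end{theorem}

\begin{proof}
Lift the function of Lemma~\ref{lem:huber}, and apply Lemma~\ref{lem:lift}(ii) or
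Proposition~\ref{prop:det}.
\end{proof}

\section{Upper Bounds and Rate Comparison}\label{sec:upper}

As in \cite{Sampaio}, upper bounds come from running a scalar method on one
scalarization, say $f_1$. Let $f_1$ be $L$-smooth and $\mu$-strongly convex, with
minimizer at distance $R_1$ from $x^{(0)}$. After $T$ gradient evaluations,
Nesterov's accelerated method satisfies
$f_1(x^{(T)})-\min f_1\le\frac{L+\mu}{2}R_1^2\,e^{-T/\sqrt\kappa}$
\cite[Theorem~3.18]{Bubeck}. Since $\cG^2\le\|\nabla f_1\|^2\le2L(f_1-\min f_1)$,
\[
\cG(x^{(T)})\le\sqrt{L(L+\mu)}\;R_1\,e^{-T/(2\sqrt\kappa)} .
\]
In general $R_1\ge R$, with equality on the instance of Theorem~\ref{thm:main}. So,
for given $R_1$ and for $\kappa$ bounded away from $1$, the complexity is
$\Theta(\sqrt\kappa\log(1/\varepsilon))$ as $\varepsilon\to0$.

Without convexity, a gradient step of size $1/L$ on $f_1$ lowers $f_1$ by at least
$\cG^2/(2L)$. This gives $\min_{t\le T}\cG(x^{(t)})\le\sqrt{2L\Delta/(T+1)}$, which
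is within a factor $9$ of Theorem~\ref{thm:nonconvex}.

\begin{remark}[Distance versus value gap]
In \cite[Corollary~4.11]{Sampaio}, Theorem~\ref{thm:convex}(c) is rescaled into a
bound $\Omega(LR/T)$ for all deterministic methods on lifted instances. We do not
claim that corollary, because the constant in the rescaling depends on the hard
instance and hence on $T$. In fact $R_1=R$ on lifted instances, and the accelerated
method applied to a regularization of $f_1$ reaches $\|\nabla f_1\|\le\varepsilon$
in $O(\sqrt{LR_1/\varepsilon}\,\log(LR_1/\varepsilon))$ calls \cite{Nesterov12}. So
on this family the exponent in Theorem~\ref{thm:convex}(b) is the right one.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The strongly convex lower bound for Pareto stationarity, with its exact constant,
comes down to the two relations \eqref{eq:energy} and \eqref{eq:key}. The instance
is fixed before the span method is chosen, so adaptive coefficients need no
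separate treatment. The same inner product gives the convex bounds for adaptive
methods, and the nonconvex bound needs only the estimate of one partial derivative.

\appendix
\section{From Span Methods to Deterministic Methods}\label{app:det}

The following is the resisting oracle of Nemirovski and Yudin \cite{NY83}, in the
form used in \cite{CDHS1} and \cite[Lemma~3.2]{Drori26}. We apply it directly to
the lift, by choosing the position of $V$ in $\R^d$ while the method runs.

\begin{proposition}[Resisting oracle]\label{prop:det}
Let $g:V\to\R$ be $L$-smooth and $(T,\varepsilon)$-hard, and let
$d\ge\dim V+T+m-1$. For every deterministic method on $\R^d$, the space $V$ can be
embedded isometrically in $\R^d$ so that, on the lift of $g$,
$\cG(x^{(t)})\ge\varepsilon$ for $0\le t\le T$.
\end{proposition}

\begin{proof}
Fix affinely independent points $a_1=0,a_2,\dots,a_m\in\R^d$. Let $U:V\to\R^d$ be a
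linear isometry whose range is orthogonal to them. With $u:=U^\top x$, the lift
\eqref{eq:lift} reads
\begin{equation}\label{eq:reply}
f_i(x)=g(u)-\tfrac L2\|u\|^2+\tfrac L2\|x-a_i\|^2,
\qquad
\nabla f_i(x)=U\bigl(\nabla g(u)-Lu\bigr)+L(x-a_i).
\end{equation}
Put $E_{T+1}:=V$. We construct $U$ in stages $t=0,\dots,T$. When stage $t$ begins,
$U$ is defined on $E_t$ and the points $x^{(0)}=0,x^{(1)},\dots,x^{(t)}$ are known.
Extend $U$ to $E_{t+1}$ by mapping $E_{t+1}\cap E_t^\perp$ isometrically into the
orthogonal complement of
\[
U(E_t)+\operatorname{span}\{a_2,\dots,a_m,\ x^{(1)},\dots,x^{(t)}\}.
\]
There is room, since this complement has dimension at least
$d-\dim E_t-(m-1)-t\ge\dim V-\dim E_t$.

The directions added at this stage and at all later ones are orthogonal to
$x^{(t)}$. So, for the final $U$, the vector $u^{(t)}:=U^\top x^{(t)}$ lies in
$E_t$ and depends only on the restriction of $U$ to $E_t$. If $t<T$, then
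$\nabla g(u^{(t)})-Lu^{(t)}\in E_{t+1}$, so the reply \eqref{eq:reply} at $x^{(t)}$
is already determined. Give it to the method to obtain $x^{(t+1)}$.

After stage $T$, the map $U$ is defined on all of $V$ and every reply agrees with
the resulting instance. Thus the $x^{(t)}$ are the method's iterates on it, and
Lemma~\ref{lem:lift} gives $\cG(x^{(t)})\ge\|\nabla g(u^{(t)})\|\ge\varepsilon$.
\end{proof}

\end{document}
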